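# Maximum Likelihood in Misspecified Regime-Switching Models with a General State Space: A Sharp Kullback–Leibler Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood (ML) in possibly misspecified models whose hidden regime takes values in an arbitrary standard Borel space and may respond to past observations. The regime kernel need only admit a one-step regeneration, and the likelihood is started from the regeneration law. We assume stationary data that mix faster than any polynomial, smooth densities with moment bounds of all orders, and a unique interior pseudo-true parameter with nonsingular Hessian.

The regime kernel determines a number $\kappa$, its tolerance. If the true log-density concentrates and the Kullback–Leibler rate from the data to the model is below $\kappa$, then the ML estimator is asymptotically normal and sandwich standard errors are valid. The threshold is sharp: at every rate from $\kappa$ upward, some compact-state model has an estimator with a two-point limit and any prescribed polynomial rate slower than $T^{-1/2}$. No bound on the misspecification is needed if the model can adjust the persistence of its regimes and single observations have limited influence.

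## 1 Introduction

Models with hidden regimes are usually fitted as approximations. Following White (1982), one then expects the ML estimator to be asymptotically normal around the parameter that minimizes the Kullback–Leibler (KL) divergence. The obstacle is that the likelihood is computed by a filter running on data that its model did not generate. Such data can hold the filtered regime in places that the model regards as transient. Ergodicity of the model then does not make the filter forget its past.

Pouzo, Psaradakis and Sola (2022), henceforth PPS, treat misspecified models with finitely many regimes and positive, covariate-dependent transition probabilities. They leave two questions open. The first is whether local asymptotic normality (LAN) survives when positivity is weakened to a one-sided Doeblin bound. The second is whether the estimator is asymptotically normal when the misspecified score depends on the entire past.

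We take up both questions for an arbitrary regime space and a minorization that may depend on the regime. Throughout, the data are stationary and mix faster than any polynomial, and the densities satisfy smoothness and moment conditions. The likelihood starts from the regeneration law, and the pseudo-true parameter is unique and interior. Asymptotic normality also requires a nonsingular Hessian. There are three results.

1. **A threshold.** We define a tolerance $\kappa\in[0,\infty]$ by a drift inequality that does not involve the observation densities. Suppose that the true log-density concentrates and that the minimal KL rate is less than $\kappa$. Then the filter forgets, LAN holds, and the estimator is asymptotically normal with a consistently estimable covariance. The tolerance is positive under geometric drift to a one-step small set. It is infinite for positive finite kernels and for stationary Gaussian first-order autoregressions.

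2. **Sharpness.** For every $\kappa\in(0,\infty)$ and every KL rate at least $\kappa$, there is a compact-state model with a uniformly ergodic regime chain for which these conclusions fail on i.i.d. data. Its KL criterion is analytic with positive curvature, yet the estimator has a two-point limit. Its rate is $T^{-\gamma}$, for any prescribed $\gamma\in(0,1/2)$.

3. **Estimating persistence removes the threshold.** Suppose that the model contains a direction that makes regenerations rarer, such as a free intercept in a break probability, and that single observations have limited influence. Then the conclusions in item 1 hold however large the misspecification is. The reason is that, if the data favoured very long spells without regeneration, lowering the regeneration rate would improve the fit. This is impossible at the pseudo-true parameter.

For correctly specified models, asymptotic normality is proved by Douc, Moulines and Rydén (2004), Kasahara and Shimotsu (2019), and Li and Liu (2020). Douc et al. (2011) prove consistency on general spaces, and Tong and van Handel (2012) prove qualitative filter stability.

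Under misspecification, Mevel and Finesso (2004) and PPS consider finite state spaces. Yonekura, Beskos and Singh (2018) bound the transition density above and below, and Huang, Li and Yao (2026) impose stability conditions on the misspecified recursions. The closest general-state result is that of Douc and Moulines (2012). They prove consistency, without a limit distribution, when the likelihood is small outside sets on which the kernel has two-sided bounds. We need no upper bound on the kernel and no decay of the observation density in the state.

Several tools are borrowed. We use the splitting of Nummelin (1978), which also underlies the coupling in PPS. After splitting, the likelihood resembles the partition function of a pinning model (Giacomin, 2007). Forcing two independent paths to share a renewal is a device used by Giacomin and Toninelli (2006) in the localized phase of such models, and our counterexample is modelled on the delocalized phase. The tolerance is related to Hennion's (2007) description of the essential spectral radius. Lemma 2 is a blowing-up argument in the manner of Marton (1986).

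Section 2 describes the model and the estimator. Section 3 treats consistency and forgetting, Section 4 the limit distribution, and Section 5 sharpness. Proofs are in the Appendix.

We write $X_a^b=(X_a,\ldots,X_b)$, and $P$ and $E$ always refer to the true law of the data. A sequence is called *rapid* if it is $O(n^{-r})$ for every $r$. The norm $\|\cdot\|_{C^2(\mathcal N)}$ is the supremum over $\mathcal N$ of a function and its first two derivatives. The letter $C$ denotes finite constants that may change from line to line.

## 2 Model and Estimation

### 2.1 Statistical Model

The observations $X_t$ and the regimes $S_t$ take values in standard Borel spaces $\mathbb X$ and $\mathbb S$. The parameter set $\Theta\subset\mathbb R^d$ is compact and convex. According to the model, $S_t$ is drawn from $Q_\theta(X_{t-1},S_{t-1},\cdot)$. Then $X_t$ is drawn from a density $p_\theta(X_{t-1},S_t,\cdot)$ with respect to a $\sigma$-finite measure $\lambda$.

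We fix a decomposition

$$
Q_\theta(x,s,\cdot)=q_\theta(x,s)\,\varrho_\theta(x,\cdot)+R_\theta(x,s,\cdot), \tag{1}
$$

where $q_\theta\in[0,1]$, $\varrho_\theta$ is a probability kernel, and $R_\theta$ is a nonnegative kernel. A draw from $\varrho_\theta$ is called a *regeneration*. The one-sided Doeblin condition of PPS is the case $q_\theta(x,s)=q(x)$.

The first regime is drawn from $\varrho_\theta$. To express this, we add a state $\partial$ with $Q_\theta(x,\partial,\cdot)=\varrho_\theta(x,\cdot)$.

**Example 1 (Stochastic Volatility).** Let $S_t=\phi S_{t-1}+\sigma u_t$ and $X_t=\sigma_Xe^{S_t/2}\varepsilon_t$, with independent standard normal shocks. On $\Theta$, let $|\phi|\le\bar\phi<1$, $\sigma\ge\underline\sigma>0$ and $\sigma_X>0$. Then (1) holds with $\varrho=N(0,\underline\sigma^2/2)$ and $q(s)=c\exp(-s^2/\underline\sigma^2)$ for a small $c>0$. △

**Example 2 (Breaks with a Covariate-Dependent Probability).** Let $X_t=(Y_t,Z_t)$ and $Y_t=S_t+\phi Y_{t-1}+\sigma\varepsilon_t$, with $\varepsilon_t$ standard normal and $\sigma>0$. With probability $\Psi(\alpha+\beta Z_{t-1})$, where $\Psi$ is logistic, $S_t$ is a fresh $N(\mu,v)$ draw with $v>0$. Otherwise $S_t=S_{t-1}$.

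Giving $Z_t$ a fixed normal density yields the partial likelihood, which ignores any endogeneity of the covariate. Here $R_\theta(x,s,\cdot)$ is an atom at $s$. Hence no interval is a local Doeblin set in the sense of Douc and Moulines (2012). △

### 2.2 Parameter Estimation

For integers $a<b$, the likelihood of $X_{a+1}^b$ given $X_a$ is

$$
L_\theta(a,b)=\int\prod_{t=a+1}^bQ_\theta(X_{t-1},s_{t-1},ds_t)\,p_\theta(X_{t-1},s_t,X_t),\qquad s_a=\partial . \tag{2}
$$

We set $L_\theta(a,a)=1$. The integrand divided by $L_\theta(a,b)$ is the *posterior* law of the regime path. Its last marginal is the filter, denoted by $\pi^\theta_{a,b}$.

Define

$$
\ell_T(\theta)=T^{-1}\log L_\theta(0,T),\qquad \ell(\theta)=\limsup_{T\to\infty}E[\ell_T(\theta)].
$$

The ML estimator is any measurable $\hat\theta_T$ with $\ell_T(\hat\theta_T)\ge\sup_\Theta\ell_T-o(T^{-1})$.

**Assumption 1.** $(X_t)_{t\in\mathbb Z}$ is strictly stationary, and its $\beta$-mixing coefficients $\beta_n$ are rapid.

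**Assumption 2.** For a kernel $\nu$ that does not depend on $\theta$,

$$
Q_\theta(x,s,ds')\,p_\theta(x,s',x')=f_\theta(x,x',s,s')\,\nu(x,s,ds'),\qquad s\in\mathbb S\cup\{\partial\}.
$$

There are a constant $\epsilon_0>0$ and finite measurable functions $F(x,x',s,s')\ge0$, $G(s)\ge1$ and $B(x,x')\ge1$, where $G(\partial)=1$ and $B(X_0,X_1)$ has moments of all orders. For all $\theta$, $s$ and $s'$, and all $(x,x')$ in a set $\mathbb D$ that contains $(X_0,X_1)$ almost surely:

(i) $q_\theta$ is continuous in $\theta$, and $f_\theta$ is three times continuously differentiable in $\theta$ with $\|\nabla_\theta^jf_\theta\|\le F^jf_\theta$ for $j=1,2,3$;

(ii) $\int f_\theta\, e^{\epsilon_0F}\,G(s')\,\nu(x,s,ds')\le e^{B(x,x')}G(s)$;

(iii) $\int\varrho_\theta(x,ds')\,p_\theta(x,s',x')\,q_\theta(x',s')\ge e^{-B(x,x')}$.

**Assumption 3.** $\ell$ has a unique maximizer $\theta_*$, which is interior to $\Theta$.

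**Remark 1 (Discussion of Assumptions 1–3).** The data need not come from a hidden Markov model. Parts (i) and (ii) of Assumption 2 allow scores that are unbounded in the regime. Part (iii) says that two consecutive regenerations are possible. Moments are required of $B$ only, not of $e^B$.

In Example 1, take

$$
F=C(1+s^2+s'^2+x'^2e^{-s'}),\qquad G(s)=e^{cs^2},\qquad B=C(1+x'^2+|\log|x'||),
$$

reading $\partial$ as $0$ and choosing first $c$ and then $\epsilon_0$ small. Assumption 2 thus holds if $X_0$ and $\log|X_0|$ have all moments.

In Example 2, let $\nu(s,\cdot)$ be Lebesgue measure, plus $\delta_s$ when $s\ne\partial$. Take $G=1$, $B=C(1+\|x\|^2+\|x'\|^2)$ and $F=C(1+s'^2+\|x\|^2+\|x'\|^2)$. Assumption 2 then holds if $X_0$ has all moments. △

## 3 Consistency

Call a bounded measurable function $k:\mathbb X\to\mathbb R$ *admissible* if there are constants $M\ge1$ and $C$, and functions $V_\theta:\mathbb S\to[1,\infty)$, such that for all $\theta$, $x$ and $s\in\mathbb S$,

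$$
\int V_\theta\,d\varrho_\theta(x,\cdot)\le C,\qquad
\int V_\theta(s')\,(Q_\theta-Mq_\theta\varrho_\theta)^+(x,s,ds')\le e^{-k(x)}V_\theta(s). \tag{3}
$$

The superscript $+$ denotes the positive part of a signed measure. The *tolerance* is

$$
\kappa=\sup\{E[k(X_0)]:k\text{ is admissible}\}\in[0,\infty].
$$

It measures the exponential cost, under the model, of persistently making transitions that a regeneration cannot imitate.

Our results hold under **either** of the next two assumptions.

**Assumption 4 (Misspecification below the tolerance).**

(i) Given $X_0$, the vector $X_1^n$ has a $\lambda^n$-density $p_*(X_1^n\mid X_0)$, and $n^{-1}E\log p_*(X_1^n\mid X_0)\to-h\in\mathbb R$. For each $\epsilon>0$, the sequence $P\big(\log p_*(X_1^n\mid X_0)>(\epsilon-h)n\big)$ is rapid.

(ii) $H(\theta_*)<\kappa$, where $H$ is the KL rate

$$
H(\theta)=\liminf_{n\to\infty}\frac1nE\log\frac{p_*(X_1^n\mid X_0)}{L_\theta(0,n)}=-h-\ell(\theta).
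$$

**Assumption 5 (Adjustable persistence).**

(i) The kernel $\nu$ does not depend on $x$. For each $\delta>0$ there is a function $B_\delta\ge0$, with $B_\delta(X_0,X_1)$ having all moments, such that for all $\theta,s,s'$ and all $(x,x'),(y,y')\in\mathbb D$,

$$
f_\theta(y,y',s,s')\ge f_\theta(x,x',s,s')\exp\{-\delta F(x,x',s,s')-B_\delta(x,x')-B_\delta(y,y')\}.
$$

(ii) There are a constant $C$, a bounded function $k$ with $E[k(X_0)]>0$, and a neighbourhood of $\theta_*$ with the following property. For each $\theta$ in the neighbourhood, some $\theta'\in\Theta$ and some $V:\mathbb S\to[1,\infty)$ satisfy $p_{\theta'}=p_\theta$ and, for all $x$ and $s$,

$$
V(s')\varrho_\theta(x,ds')\le C\varrho_{\theta'}(x,ds'),\qquad
V(s')R_\theta(x,s,ds')\le e^{-k(x)}V(s)\,Q_{\theta'}(x,s,ds').
$$

**Remark 2 (Discussion of Assumptions 4 and 5).** Assumption 4(i) concerns the data alone. It holds if the data come from a finite regime-switching process with transition probabilities at least $\underline q(x)$, where $\log\underline q$ and the log observation densities have all moments.

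To see this, note that $M_n=\max_sp_*(X_1^n\mid X_0,S_1=s)$ is submultiplicative over consecutive intervals, and that $\underline q(X_0)M_n\le p_*(X_1^n\mid X_0)\le M_n$. Cut the sample into long blocks of fixed length and apply fact (P1) of the Appendix.

Assumption 5(i) limits the effect of changing one observation. Assumption 5(ii) says that some other member of the model gives exponentially more weight to every long path without regeneration. Neither part restricts the KL rate. △

**Example 3 (Values of the Tolerance).**

(a) If $q_\theta(x,s)=q(x)$, then $M=1$ and $V_\theta=1$ give $\kappa\ge E[-\log(1-q(X_0))]$.

(b) Let $\mathbb S$ be finite and $Q_\theta(x,s,s')\ge\underline q(x)>0$, as in PPS. Take $\varrho$ uniform and $q=|\mathbb S|\underline q$. The positive part in (3) vanishes where $\underline q\ge1/M$. Every positive multiple of $1\{\underline q\ge1/M\}$ is therefore admissible, so $\kappa=\infty$.

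(c) Let $Q_\theta$ be free of $x$. Suppose that $Q_\theta V\le c_0V+b1_K$ with $V\ge1$ and $c_0<1$, and that $Q_\theta(s,\cdot)\ge q_0\varrho$ on the nonempty set $K$, with $q_0>0$. All of these are common to every $\theta$. Take $q=q_01_K$ and $D=2b/q_0$. Then

$$
R_\theta(V+D)\le\max\Big\{1-\frac{q_0}2,\ \frac{c_0+D}{1+D}\Big\}(V+D),
$$

so $\kappa>0$.

(d) In Example 1, take $V(s)=e^{|s|}$. Then $Q_\theta V/V\to0$ uniformly in $\theta$ as $|s|\to\infty$. For bounded $s$, the second integral in (3) tends to zero uniformly as $M\to\infty$. Hence $\kappa=\infty$. △

**Example 4 (Adjustable Persistence).** In Example 2 the tolerance is finite, and it is small when breaks are rare. However, Assumption 5 holds when $X_0$ has all moments and $\theta_*$ is interior.

For part (i), the log-ratio of the two densities is affine in $s'$, and Young's inequality applies. For part (ii), take $V=1$ and obtain $\theta'$ by lowering $\alpha$ by a small $\eta>0$. Let $k$ be the minimum, over a closed ball around $\theta_*$, of

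$$
\log\frac{1-\Psi(\alpha-\eta+\beta z)}{1-\Psi(\alpha+\beta z)}\in(0,\eta].
$$

This verification of (ii) is unchanged if the regime follows any fixed Markov kernel between breaks. △

**Theorem 1.** *Suppose Assumptions 1–3 hold, together with Assumption 4 or Assumption 5. Then $\hat\theta_T\to\theta_*$ in probability.*

*Proof.* See Appendix A.3.

**Theorem 2.** *Under the assumptions of Theorem 1, there is a ball $\mathcal N$ around $\theta_*$ such that*

$$
\sup_{\theta\in\mathcal N}E\Big[\sup_{a,a'\le0}\|\pi^\theta_{a,n}-\pi^\theta_{a',n}\|_{TV}\Big]
$$

*is rapid.*

*Proof.* See Appendix A.4.

**Remark 3.** Theorem 2 in the arXiv version of PPS asserts the pathwise forgetting bound $\prod_t(1-q(X_t))$ under the one-sided Doeblin condition alone. That bound is not valid in such generality.

Take two regimes with $Q(0,0)=1$ and $Q(1,0)=q\in(0,1)$, so that $\varrho=\delta_0$. Consider a run of observations whose likelihood ratio in favour of regime 1 is $2/(1-q)$. A predicted probability of regime 1 that is at least $(1-q)/2$ is updated to at least $1/2$. The next predicted probability is then again at least $(1-q)/2$. A filter started at 1 stays above this level, while a filter started at 0 stays at zero.

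The difficulty is that regenerations are not independent of later observations. The consistency and LAN theorems of PPS assume entrywise positivity, so this example does not affect them. △

## 4 Asymptotic Distribution Theory

The first result replaces the log-likelihood and two of its derivatives by a stationary sum, with an error that stays bounded as $T$ grows.

**Theorem 3.** *Suppose Assumptions 1–3 hold, together with Assumption 4 or Assumption 5. There are a closed ball $\mathcal N'$ around $\theta_*$ and a stationary ergodic sequence of random $C^2$ functions $(g_t)$ such that both $\|g_1\|_{C^2(\mathcal N')}$ and*

$$
\sup_{T\ge1}\Big\|T\ell_T-\sum_{t=1}^Tg_t\Big\|_{C^2(\mathcal N')}
$$

*have moments of all orders. On $\mathcal N'$, the function $\ell=E[g_1]$ is twice continuously differentiable.*

*Put $\Delta_t=\nabla g_t(\theta_*)$ and $J=-\nabla^2\ell(\theta_*)$. Then $E[\Delta_t]=0$, the series $\Sigma=\sum_{j\in\mathbb Z}E[\Delta_0\Delta_j^\top]$ converges absolutely, and*

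$$
T^{-1/2}\sum_{t=1}^T\Delta_t\Rightarrow N(0,\Sigma).
$$

*Moreover, for every random sequence $v_T=o_P(1)$,*

$$
\ell_T(\theta_*+v_T)-\ell_T(\theta_*)=v_T^\top\Big(T^{-1}\sum_{t=1}^T\Delta_t+O_P(T^{-1})\Big)-\tfrac12v_T^\top\big(J+o_P(1)\big)v_T. \tag{4}
$$

*Proof.* See Appendix A.5.

For inference, let $\hat\Delta_t$ be the gradient of $\log\{L_\theta(0,t)/L_\theta(0,t-1)\}$ at $\hat\theta_T$. Define

$$
\hat J_T=-\nabla^2\ell_T(\hat\theta_T),\qquad
\hat\Sigma_T=\frac1T\sum_{t,u=1}^T\Big(1-\frac{|t-u|}{b_T}\Big)^+\hat\Delta_t\hat\Delta_u^\top .
$$

**Theorem 4.** *Suppose the assumptions of Theorem 3 hold and $J$ is nonsingular. Then*

$$
\sqrt T(\hat\theta_T-\theta_*)=J^{-1}T^{-1/2}\sum_{t=1}^T\Delta_t+o_P(1)\ \Rightarrow\ N(0,J^{-1}\Sigma J^{-1}).
$$

*If $b_T\to\infty$ and $b_T^3/T\to0$, then $\hat J_T^{-1}\hat\Sigma_T\hat J_T^{-1}\to J^{-1}\Sigma J^{-1}$ in probability.*

*Proof.* See Appendix A.5.

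When $\Sigma$ is also nonsingular, Wald tests and confidence sets for $\theta_*$ therefore have their nominal asymptotic levels. In Examples 1 and 2, this conclusion requires no bound on the KL rate.

## 5 Sharpness of the Threshold

The inequality $H(\theta_*)<\kappa$ cannot be relaxed over our class of models, even to allow equality. The same construction shows that Assumption 5(ii) cannot simply be dropped.

**Theorem 5.** *Let $0<\kappa_0\le H_0<\infty$ and $\gamma\in(0,1/2)$. There are i.i.d. data and a hidden Markov model, with $\mathbb X$ finite, $\mathbb S\subset\mathbb R$ compact and $\Theta=[-1/4,1/4]$, such that:*

*(a) Assumptions 1–3, 4(i) and 5(i) hold, $q_\theta\equiv1-e^{-\kappa_0}$, and $\kappa=\kappa_0$.*

*(b) $H(\theta)=H_0-\frac12\log(1-\theta^2)$, so that $\theta_*=0$ and $-\ell''(\theta_*)=1$.*

*(c) For every $T$ and $\theta$, the posterior probability of no regeneration after the initial one is at least $1/4$ almost surely.*

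*(d) $T^\gamma|\hat\theta_T-\theta_*|\to1/4$ in probability. If the maximizer is selected symmetrically under a change of sign of the data, then $T^\gamma(\hat\theta_T-\theta_*)$ converges in law to the uniform distribution on $\{-1/4,1/4\}$.*

*Proof.* See Appendix A.6.

The theorem does not say that every model fails beyond its tolerance. Example 4 gives a model that does not.

## A Appendix: Proofs

### A.1 Preliminaries

We use two standard consequences of Assumption 1.

**(P1)** Let $Y_i=y(X_{im}^{(i+1)m})$ for a fixed $m$, and suppose $Y_0$ has all moments. Then $E|\sum_{i<n}(Y_i-EY_0)|^{2r}\le C_rn^r$ for each integer $r\ge1$ (Yokoyama, 1980). The constant depends only on $r$, the mixing coefficients and bounds on the moments. Hence $P(|\sum_{i<n}(Y_i-EY_0)|>\epsilon n)$ is rapid, uniformly over functions $y$ with a common envelope that has all moments.

**(P2)** Take $K$ blocks of observations, with consecutive blocks at least $m$ dates apart. Their joint law is within $K\beta_m$, in total variation, of the product of their marginal laws (see Yu, 1994).

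We often omit $\theta$. Let $U(a,b)$ be the integral (2) with $Q$ replaced by $R$ at the dates $t\ge a+2$. Let $L^\circ(a,b)$ and $U^\circ(a,b)$ be the integrals defining $L(a,b)$ and $U(a,b)$ with the extra factor $q(X_b,s_b)$. Set $L^\circ(a,a)=1$.

Substituting (1) into (2) gives

$$
L(a,b)=\sum_{j\ge0}\ \sum_{a=t_0<\cdots<t_j<b}U(t_j,b)\prod_{i=1}^jU^\circ(t_{i-1},t_i). \tag{5}
$$

The same formula holds for $L^\circ$, with $U^\circ(t_j,b)$ in place of $U(t_j,b)$. Keeping only the terms that contain a given date $r$ shows that

$$
L(a,b)\ge L^\circ(a,r)L(r,b),\qquad L^\circ(a,b)\ge L^\circ(a,r)L^\circ(r,b). \tag{6}
$$

Write $B_{a,b}=\sum_{t=a+1}^bB(X_{t-1},X_t)$ and $F_{a,b}=\sum_{t=a+1}^bF(X_{t-1},X_t,s_{t-1},s_t)$.

**Lemma 1.** *Under Assumption 2, the following hold almost surely, for all $\theta$ and $j=1,2,3$:*

*(i) $e^{-B_{a,b}}\le L^\circ(a,b)\le L(a,b)\le e^{B_{a,b}}$;*

*(ii) the posterior mean of $F_{a,b}^j$ is at most $CB_{a,b}^j$;*

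*(iii) $L^\circ$ is continuous in $\theta$, and $\log L$ is $C^3$ with $\|\nabla^j\log L(a,b)\|\le CB_{a,b}^j$.*

*Proof.* The lower bound in (i) follows from (6) and Assumption 2(iii). Iterating Assumption 2(ii) shows that the integral (2), with the extra factor $e^{\epsilon_0F_{a,b}}$, is at most $e^{B_{a,b}}$. This gives the upper bound.

It also shows that the posterior probability of $\{\epsilon_0F_{a,b}>2B_{a,b}+u\}$ is at most $e^{-u}$. Since $B\ge1$, part (ii) follows.

By Leibniz's rule, the $j$th derivative of $\prod_tf_\theta$ has norm at most $F_{a,b}^j\prod_tf_\theta$. Gronwall's inequality gives $f_\theta\le f_{\theta'}e^{\|\theta-\theta'\|F}$, which supplies an integrable majorant for $\|\theta-\theta'\|\le\epsilon_0/2$. We may thus pass to limits and differentiate under the integral. Part (ii) gives $\|\nabla^jL\|\le CB_{a,b}^jL$, and (iii) follows. ∎

In particular, the functions $E[\ell_T]$ and $\ell$ have a common Lipschitz constant.

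### A.2 The Cost of Long Spells

**Lemma 2.** *Under Assumptions 1, 2 and 5(i), the sequence $\sup_\theta P(\ell_n(\theta)>\ell(\theta)+4\epsilon)$ is rapid for every $\epsilon>0$.*

*Proof.* By equicontinuity and compactness, $E[\ell_n]\le\ell+\epsilon$ on $\Theta$ for large $n$. It therefore suffices to bound $P(\ell_n>E\ell_n+3\epsilon)$. All constants below are uniform in $\theta$.

Let $\bar B=E[B(X_0,X_1)]+1$. Choose $\delta$ so that $\delta C\bar B=\epsilon$, where $C$ is the constant in Lemma 1(ii). Let $\mathcal T$ be the set of sequences $x_0^n$ whose consecutive pairs lie in $\mathbb D$ and which satisfy

$$
B_{0,n}\le\bar Bn,\qquad\max_tB_\delta(x_{t-1},x_t)\le n^{1/16}.
$$

By (P1) and Markov's inequality, $P(\mathcal T^c)$ is rapid. Define

$$
\mathcal A_1=\mathcal T\cap\{\ell_n>E\ell_n+3\epsilon\},\qquad
\mathcal A_2=\mathcal T\cap\{\ell_n\le E\ell_n+\epsilon\}.
$$

The variance of $\ell_n$ is bounded by Lemma 1(i). Cantelli's inequality therefore keeps $P(\mathcal A_2)$ away from zero for large $n$.

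Suppose that $x\in\mathcal A_1$ and $y\in\mathcal A_2$ differ in $j$ coordinates, and hence in at most $2j$ consecutive pairs. Apply Assumption 5(i) to those pairs, and then Jensen's inequality under the posterior given $x$. This yields

$$
n\ell_n(y)\ge n\ell_n(x)-\epsilon n-4jn^{1/16}.
$$

It follows that $j\ge\epsilon n^{15/16}/4$.

Divide the dates into blocks of length $\lfloor n^{1/4}\rfloor$, separated by gaps of length $\lfloor n^{1/8}\rfloor$. The last piece may be shorter. There are $K=O(n^{3/4})$ blocks, and the gaps contain $O(n^{7/8})$ dates. So $x$ and $y$ differ on at least $cn^{11/16}$ blocks, for some $c>0$.

Let $\mathcal A_i'$ be the projection of $\mathcal A_i$ on the block coordinates. It is analytic, hence universally measurable. Let $\tilde P$ be the product of the block marginals. Apply McDiarmid's (1989) bounded-differences inequality to both tails of the block Hamming distance from $\mathcal A_2'$. It gives

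$$
\tilde P(\mathcal A_1')\,\tilde P(\mathcal A_2')\le\exp(-c^2n^{11/8}/K).
$$

The right side is rapid. By (P2), $\tilde P$ differs from the true block law by a rapid amount. Thus $\tilde P(\mathcal A_2')$ stays away from zero, and $P(\mathcal A_1)$ is rapid. ∎

The next lemma is the only consequence of Assumptions 4 and 5 that the rest of the argument uses.

**Lemma 3.** *Under the assumptions of Theorem 1, there are $c<\ell(\theta_*)$ and $\rho\in(0,1)$ such that*

$$
U_\theta(0,n)\le\rho^nL_\theta(0,n)+e^{cn},\qquad
U^\circ_\theta(0,n)\le\rho^nL^\circ_\theta(0,n)+e^{cn}, \tag{7}
$$

*outside an event whose probability is rapid uniformly in $\theta\in\Theta$.*

*Proof under Assumption 4.* Choose an admissible $k$ and $\delta>0$ with $E[k(X_0)]>H(\theta_*)+5\delta$. We may take $M>1$ in (3). Put

$$
R''=(Q-Mq\varrho)^+,\qquad R'=R-R''.
$$

Then $0\le R'\le(M-1)q\varrho$, and therefore

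$$
R'\le(1-M^{-1})(q\varrho+R'). \tag{8}
$$

Since $k$ is bounded and $V\ge1$, (3) provides $z\in(0,1)$, independent of $\theta$, such that

$$
(R''+zR')V\le e^{\delta-k}V. \tag{9}
$$

Define $\epsilon>0$ by $z^{-\epsilon}=e^\delta$, and let $\rho=(1-M^{-1})^\epsilon$.

Expand $U(0,n)$ by writing each $R$ as $R'+R''$. Expand $L(0,n)$ in parallel, using $Q=(q\varrho+R')+R''$. By (8), the terms of $U(0,n)$ with at least $\epsilon n$ factors $R'$ sum to at most $\rho^nL(0,n)$. The remaining terms sum to at most $e^{\delta n}v_n$, where $v_n$ is $U(0,n)$ with $R$ replaced by $R''+zR'$. As $q\le1$, the same reasoning gives $U^\circ(0,n)\le\rho^nL^\circ(0,n)+e^{\delta n}v_n$.

It remains to bound $v_n$. Insert the factor $V(s_n)\ge1$ and integrate out $x_n,s_n,x_{n-1},s_{n-1},\ldots$ in that order. Each $p_\theta$ integrates to one, so (9) and (3) give

$$
\int v_n(x_0^n)\exp\Big\{\sum_{t=1}^{n-1}(k(x_t)-\delta)\Big\}\lambda^n(dx_1^n)\le C .
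$$

The integrand divided by $p_*$ thus has $P$-expectation at most $C$. By Markov's inequality, outside an event of probability at most $Ce^{-\delta n}$,

$$
\log v_n\le\log p_*(X_1^n\mid X_0)-\sum_{t=1}^{n-1}k(X_t)+2\delta n .
$$

By Assumption 4(i) and (P1), the right side is at most $(-h-E[k(X_0)]+4\delta)n$ outside an event of rapid probability. This proves (7) with

$$
c=-h-E[k(X_0)]+5\delta<\ell(\theta_*).
$$

*Proof under Assumption 5.* Since $U^\circ\le U$, it is enough to show that $U_\theta(0,n)\le e^{cn}$.

Outside the neighbourhood in Assumption 5(ii), $\ell$ is bounded by a constant smaller than $\ell(\theta_*)$. There we use $U\le L$ and Lemma 2.

Inside the neighbourhood, insert $V(s_n)\ge1$ and apply Assumption 5(ii) at each date, starting from the last. This gives

$$
U_\theta(0,n)\le C\exp\Big\{-\sum_{t=1}^{n-1}k(X_t)\Big\}L_{\theta'}(0,n).
$$

Because $\theta_*$ is a maximizer, $\ell(\theta')\le\ell(\theta_*)$. Lemma 2 and (P1) then give the bound for any $c>\ell(\theta_*)-E[k(X_0)]$. A single $c<\ell(\theta_*)$ therefore serves both regions. ∎

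### A.3 Consistency

*Proof of Theorem 1.* By (6), Lemma 1 and Kingman's subadditive ergodic theorem,

$$
n^{-1}\log L^\circ_\theta(0,n)\to\zeta(\theta)=\sup_m m^{-1}E\log L^\circ_\theta(0,m)\quad\text{almost surely}.
$$

Clearly $\zeta\le\ell$.

Fix $\theta$ and group (5) by the last regeneration:

$$
L(0,n)=\sum_{a=0}^{n-1}L^\circ(0,a)\,U(a,n).
$$

Almost surely, $L^\circ(0,a)\le e^{\zeta a+o(n)}$ uniformly in $a\le n$. With probability tending to one, the shifted version of (7) holds for every $a\le n-\sqrt n$. By (6), its first term contributes at most $n\rho^{\sqrt n}L(0,n)$ in total. For $a>n-\sqrt n$, Lemma 1 gives $U(a,n)\le e^{o_P(n)}$ uniformly. Hence

$$
(1-n\rho^{\sqrt n})\,L(0,n)\le n\exp\{n\max(\zeta,c)+o_P(n)\},
$$

and so

$$
\ell_n(\theta)\le\max\{\zeta(\theta),c\}+o_P(1). \tag{10}
$$

The variables $\ell_n(\theta)$ are bounded in $L^2$, so (10) implies $\ell\le\max(\zeta,c)$. Since $c<\ell(\theta_*)$, we obtain

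$$
\zeta(\theta_*)=\ell(\theta_*). \tag{11}
$$

Thus $\ell_T(\theta_*)\to\ell(\theta_*)$ in probability.

For each $\theta\ne\theta_*$, the constant in (10) is smaller than $\ell(\theta_*)$. The function $\ell_T$ has Lipschitz constant at most $CB_{0,T}/T$, which converges to a finite constant. So each such $\theta$ has a neighbourhood on which $\ell_T$ stays below $\ell(\theta_*)$ by a fixed margin, with probability tending to one. Finitely many of these neighbourhoods cover the complement of any open ball around $\theta_*$. ∎

### A.4 Mixing Results

Define

$$
\Pi(u,v)=\max\Big\{\frac{U(u,v)}{L(u,v)},\ \frac{U^\circ(u,v)}{L^\circ(u,v)}\Big\}\le1 .
$$

**Lemma 4.** *Under the assumptions of Theorem 1, there is a closed ball $\mathcal N\subset\Theta$ around $\theta_*$ such that $\sup_{\theta\in\mathcal N}E[\Pi_\theta(0,n)]$ is rapid.*

*Proof.* Take $c<c'<c''<\ell(\theta_*)$. By (11), $E\log L^\circ_{\theta_*}(0,m)>mc''$ for some $m$. By Lemma 1 and dominated convergence, this inequality persists on a ball $\mathcal N$. By (6),

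$$
\log L^\circ(0,n)\ge\sum_{0\le i<\lfloor n/m\rfloor}\log L^\circ(im,(i+1)m)-B_{n-m,n}.
$$

Hence (P1) shows that $P(L^\circ(0,n)<e^{c'n})$ is rapid, uniformly on $\mathcal N$. When $L^\circ(0,n)\ge e^{c'n}$ and (7) holds, $\Pi(0,n)\le\rho^n+e^{(c-c')n}$. ∎

Dividing the terms of (5) by $L(a,b)$ defines a law $\mu_{a,b}$ for the set $\tau=\{t_0,\ldots,t_j\}$ of regeneration dates. Call the intervals $(t_{i-1},t_i]$ and $(t_j,b]$ the *spells* of $\tau$.

By (5), given $\tau\cap[a,r]$ with $r\in\tau$, the set $\tau\cap[r,b)$ has law $\mu_{r,b}$. Also,

$$
\mu_{a,b}(r\in\tau)=\frac{L^\circ(a,r)L(r,b)}{L(a,b)} .
$$

The probability that $(u,v]$ is a spell equals $L^\circ(a,u)U^\circ(u,v)L(v,b)/L(a,b)$ if $v<b$. It equals $L^\circ(a,u)U(u,b)/L(a,b)$ if $v=b$. Together with (6) and Lemma 1, these formulas give

$$
\mu_{a,b}\big((u,v]\text{ is a spell}\big)\le\Pi(u,v), \tag{12}
$$

$$
\mu_{a,b}\big((u,v]\text{ is a spell}\big)\le e^{2B_{u,v}}\mu_{a,b}(r\in\tau)\qquad(u<r<v<b). \tag{13}
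$$

Let $\tau\sim\mu_{a,b}$ and $\tau'\sim\mu_{a',b'}$ be independent given the data. Let $\omega_n$ be the supremum, over $a,a'\le0$ and $b,b'\ge n$, of the conditional probability that they have no common point in $[0,n)$.

**Lemma 5.** *Under the assumptions of Theorem 1, $\sup_{\theta\in\mathcal N}E[\omega_n]$ is rapid.*

*Proof.* Put $N=\lfloor\sqrt n\rfloor$. Use the checkpoints $r_i=3iN$ for $1\le i\le I$, where $I=\lfloor n/(3N)\rfloor-1$. Let

$$
D=\sum_{u<n,\ v>0,\ v-u>N}\Pi(u,v).
$$

Then $E[D]\le\sum_{l>N}(n+l)E[\Pi(0,l)]$, which is rapid by Lemma 4.

Call a checkpoint $r$ *good* if

$$
\sum_{u<r<v,\ m<v-u\le N}\Pi(u,v)\le\tfrac14\qquad\text{and}\qquad B_{r-m,r+m}\le K .
$$

The sum has mean at most $\sum_{l>m}lE[\Pi(0,l)]$. We can therefore fix $m$, and then $K$, so that each checkpoint is good with probability at least $1/2$, for all $n$ and all $\theta\in\mathcal N$. From now on, $n$ is large enough that $N\ge m$.

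Suppose that $D\le1/4$ and that $r$ is good. Take any $a\le r$ and $b\ge n$. If $r\notin\tau$, then $r$ is interior to a spell. Apply (12) to spells longer than $m$ and (13) to the others. This gives

$$
1-\mu_{a,b}(r\in\tau)\le\tfrac12+m^2e^{2K}\mu_{a,b}(r\in\tau).
$$

Hence $\mu_{a,b}(r\in\tau)\ge p_0$, where $p_0=1/(2+2m^2e^{2K})$. This bound does not depend on $a$ or $b$.

Now let $\xi_i$ and $\xi_i'$ be the first points of $\tau$ and $\tau'$ at or after $r_i$, with value $\infty$ if there is none. Set $\xi_0=a$ and $\xi_0'=a'$. Let $\mathcal E_i$ be the event that, for every $1\le j\le i$,

$$
\max(\xi_j,\xi_j')\le r_j+N\qquad\text{and}\qquad(\xi_j,\xi_j')\ne(r_j,r_j).
$$

On $\mathcal E_{i-1}$, condition on the two sets up to $\xi_{i-1}$ and $\xi_{i-1}'$, respectively. Their continuations are independent, with laws $\mu_{\xi_{i-1},b}$ and $\mu_{\xi'_{i-1},b'}$. If $r_i$ is good, both contain $r_i$ with probability at least $p_0^2$. So $\mathcal E_I$ has probability at most $\prod_i(1-p_0^21\{r_i\text{ is good}\})$.

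If the two sets have no common point in $[0,n)$, then either $\mathcal E_I$ occurs or one of them has a spell counted in $D$. By (12), the latter has probability at most $2D$. Therefore

$$
\omega_n\le4D+\prod_{i=1}^I\big(1-p_0^21\{r_i\text{ is good}\}\big).
$$

This inequality also holds, trivially, when $D>1/4$.

Whether $r_i$ is good depends only on $X_{r_i-N}^{r_i+N}$. By (P2), the product has expectation at most $(1-p_0^2/2)^I+I\beta_N$, which is rapid. ∎

We shall use the following *exchange*. When $\tau$ and $\tau'$ meet in $[0,n)$, interchange their parts after their first common point in that interval. This operation is its own inverse. It interchanges the right endpoints $b$ and $b'$, and it preserves the product of the two weights in (5).

*Proof of Theorem 2.* Take $b=b'=n$. Apply the exchange when the sets meet, and do nothing otherwise. This preserves $\mu_{a,n}\otimes\mu_{a',n}$.

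The original first set and the new second set thus form a coupling of $\mu_{a,n}$ and $\mu_{a',n}$. Their last points agree with probability at least $1-\omega_n$. Given the regeneration set and the data, the law of $S_n$ depends on the set only through its last point. Hence $\sup_A|\pi_{a,n}(A)-\pi_{a',n}(A)|\le\omega_n$, and Lemma 5 applies. ∎

### A.5 Asymptotic Distribution Theory

*Proof of Theorem 3.* For $n\ge0$, define

$$
g_{t,n}(\theta)=\log L_\theta(t-1-n,t)-\log L_\theta(t-1-n,t-1).
$$

This is a function of $X_{t-1-n}^t$, and $T\ell_T=\sum_{t=1}^Tg_{t,t-1}$.

**Step 1: the increments.** For $n\ge1$, let $\varphi_n=g_{1,n+1}-g_{1,n}$. The exchange on the window $[-n,0)$ gives

$$
L(-n-1,1)\,L(-n,0)\,(1-u)=L(-n-1,0)\,L(-n,1)\,(1-u').
$$

Here $u$ and $u'$ are probabilities of not meeting. They are bounded by the shift $\tilde\omega_n$ of $\omega_n$ to that window.

Thus $|\varphi_n|\le2\tilde\omega_n$ when $\tilde\omega_n\le1/2$. In all cases $|\varphi_n|\le4B_{-n-1,1}$. Consequently,

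$$
|\varphi_n|\le8\,\tilde\omega_nB_{-n-1,1}.
$$

By Lemma 5 and the Cauchy–Schwarz inequality, $\sup_{\theta\in\mathcal N}\|\varphi_n(\theta)\|_{L^p}$ is rapid for every finite $p$.

**Step 2: their derivatives.** Let $\mathcal N'$ be the ball concentric with $\mathcal N$ and of half its radius. For every $C^3$ function $\varphi$ and every small $\delta>0$,

$$
\|\varphi\|_{C^2(\mathcal N')}\le C\Big(\delta^{-d-2}\int_{\mathcal N}|\varphi|\,d\theta+\delta\sup_{\mathcal N}\|\nabla^3\varphi\|\Big). \tag{14}
$$

To verify this classical interpolation inequality, fix $\theta\in\mathcal N'$. Consider the quadratic Taylor polynomial of $v\mapsto\varphi(\theta+\delta v)$ at zero. Its $L^1$ norm on the unit ball is at most $\delta^{-d}\int_{\mathcal N}|\varphi|+C\delta^3\sup\|\nabla^3\varphi\|$. All norms on quadratic polynomials are equivalent, so its coefficients obey the same bound up to a constant. This is (14).

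Apply (14) to $\varphi_n$ with $\delta=n^{-r}$. The first term is rapid in $L^p$ by Step 1. The second is $O(n^{3-r})$ in $L^p$ by Lemma 1. Since $r$ is arbitrary, $\|\varphi_n\|_{C^2(\mathcal N')}$ is rapid in every $L^p$.

It follows that $g_{t,n}$ converges in $C^2(\mathcal N')$, almost surely, to a limit $g_t$. Moreover,

$$
E\|g_{t,n}-g_t\|_{C^2(\mathcal N')}^p\quad\text{is rapid for every }p. \tag{15}
$$

The sequence $(g_t)$ is a fixed function of the shifted data, so it is stationary and ergodic. Taking $n=t-1$ in (15) and summing the $L^p$ norms proves the bound on $T\ell_T-\sum_tg_t$. Lemma 1 and (15) give the moments of $g_1$. Hence $\ell=E[g_1]$ on $\mathcal N'$, and this identity may be differentiated twice.

**Step 3: the limit theorems.** Since $\theta_*$ is an interior maximizer, $E[\Delta_t]=\nabla\ell(\theta_*)=0$.

We apply Theorem 18.6.2 of Ibragimov and Linnik (1971). It gives summable covariances and the central limit theorem for a centred functional $Y$ of a stationary strongly mixing sequence, provided that for some $\delta>0$:

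- $Y\in L^{2+\delta}$;
- $\sum_n\alpha_n^{\delta/(2+\delta)}<\infty$, where $\alpha_n\le\beta_n$ are the strong mixing coefficients;
- $\sum_n\|Y-E[Y\mid X_{-n}^n]\|_{L^{(2+\delta)/(1+\delta)}}<\infty$.

These conditions hold for every linear combination of the coordinates of $\Delta_0$, by Assumption 1 and (15). Directions with zero long-run variance are handled by Chebyshev's inequality.

The ergodic theorem in $C(\mathcal N')$ gives $\sup_{\mathcal N'}\|\nabla^2\ell_T-\nabla^2\ell\|\to0$ almost surely. Taylor's formula now yields (4). ∎

*Proof of Theorem 4.* The matrix $J$ is positive definite, because it is nonsingular and $\theta_*$ is a maximizer. Put

$$
\hat v=\sqrt T(\hat\theta_T-\theta_*),\qquad\tilde v=J^{-1}T^{-1/2}\sum_{t=1}^T\Delta_t .
$$

By Theorem 1, the expansion (4) applies at $\hat\theta_T$. Comparing $\hat\theta_T$ with $\theta_*$ gives $\hat v=O_P(1)$. Comparing it with $\theta_*+T^{-1/2}\tilde v$ gives $(\hat v-\tilde v)^\top J(\hat v-\tilde v)=o_P(1)$. This proves the first claim. Uniform convergence of the Hessian gives $\hat J_T\to J$ in probability.

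By (15), the mean value theorem and $\hat v=O_P(1)$,

$$
\sum_{t=1}^T\|\hat\Delta_t-\Delta_t\|^2=O_P(1).
$$

Replacing $\hat\Delta_t$ by $\Delta_t$ therefore changes each sample autocovariance by $O_P(T^{-1/2})$, uniformly in the lag.

For $j\ge0$ and $u>t+j$, consider the covariance between entries of $\Delta_t\Delta_{t+j}^\top$ and $\Delta_u\Delta_{u+j}^\top$. Use (15) to replace the last two scores by functions of the data after the midpoint of $t+j$ and $u$. The covariance inequality for mixing variables then bounds the covariance by a rapid function of $u-t-j$, uniformly in $j$.

Each entry of the lag-$j$ sample autocovariance of $(\Delta_t)$ thus has variance at most $C(j+1)/T$. Summing over the lags gives

$$
\hat\Sigma_T=\sum_{|j|<b_T}\Big(1-\frac{|j|}{b_T}\Big)\Big(1-\frac{|j|}T\Big)E[\Delta_0\Delta_j^\top]+O_P\big(b_T^{3/2}T^{-1/2}\big).
$$

The sum tends to $\Sigma$ by dominated convergence. ∎

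### A.6 Sharpness

*Proof of Theorem 5.* Put

$$
q=1-e^{-\kappa_0},\qquad b=H_0-\kappa_0,\qquad A_n=\tfrac14n^{1-\gamma},\qquad a_n=A_n-A_{n-1}.
$$

The numbers $a_n$ decrease from $1/4$ to $0$. Let $\mathbb S=\{0\}\cup\{\pm a_n:n\ge1\}$. With probability $q$, the regime is redrawn uniformly from $\{\pm a_1\}$. Otherwise it moves from $\pm a_n$ to $\pm a_{n+1}$, keeping its sign, or stays at $0$.

Let $\mathbb X=\{-1,0,1\}$, and let the data be i.i.d. and uniform on $\{-1,1\}$. The model assigns the probabilities

$$
p_\theta(s,\pm1)=e^{-b-D|s|}\,\frac{1\pm(\theta+s)}2,\qquad p_\theta(s,0)=1-e^{-b-D|s|}.
$$

The constant $D$ is chosen so large that

$$
\frac q{1-q}\sum_{n\ge1}e^{-(D\gamma-6)A_n}\le\frac12 . \tag{16}
$$

Assumptions 1, 2, 4(i) and 5(i) hold with $\nu=Q$, $\mathbb D=\{\pm1\}^2$, $h=\log2$ and constant envelopes.

**Step 1: one spell dominates.** For $\sigma=\pm1$, let

$$
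\Gamma_\sigma(\theta)=\sum_{t=1}^T\log\{1+X_t(\theta+\sigma a_t)\}.
$$

Then

$$
U_\theta(0,T)=(1-q)^{T-1}(e^{-b}/2)^Te^{-DA_T}\cdot\tfrac12\big(e^{\Gamma_1(\theta)}+e^{\Gamma_{-1}(\theta)}\big). \tag{17}
$$

Consider a regime path with $j+1$ spells. Select a longest spell. Say that it is $(u,u+n_0]$ and has sign $\sigma$. Let the other spells have lengths $n_1,\ldots,n_j$. Put $m=T-n_0$ and $A'=\sum_{i=1}^jA_{n_i}$, so that $A_u\le A_m\le A'$ by concavity.

On the selected spell,

$$
\sum_t|s_t-\sigma a_t|=A_{n_0}+A_u-A_{n_0+u}\le A'.
$$

Off that spell, the corresponding sum is at most $A'+A_m\le2A'$. The map $v\mapsto\log(1+X_tv)$ is 2-Lipschitz on $[-1/2,1/2]$. Hence

$$
\sum_{t=1}^T\log\{1+X_t(\theta+s_t)\}\le\Gamma_\sigma(\theta)+6A'.
$$

Next, since $n_i\le n_0$,

$$
A_T-A_{n_0}\le\tfrac14(1-\gamma)\,m\,n_0^{-\gamma}\le(1-\gamma)A'.
$$

Therefore $\sum_t|s_t|=A_{n_0}+A'\ge A_T+\gamma A'$.

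After summing over the signs of the spells, the partition contributes to $L_\theta(0,T)$ at most

$$
U_\theta(0,T)\prod_{i=1}^j\frac q{1-q}\,e^{-(D\gamma-6)A_{n_i}}.
$$

A partition is determined by $(n_1,\ldots,n_j)$ and by the position of the selected spell among the $j+1$ spells. By (16),

$$
U_\theta(0,T)\le L_\theta(0,T)\le U_\theta(0,T)\sum_{j\ge0}(j+1)2^{-j}=4\,U_\theta(0,T). \tag{18}
$$

This proves (c). Equations (17) and (18) also give

$$
\ell(\theta)=-H_0-\log2+\tfrac12\log(1-\theta^2),
$$

which proves (b) and Assumption 3.

**Step 2: the estimator.** Fix $v\in\mathbb R$ and put $y_t=vT^{-\gamma}+\sigma a_t$. For large $T$,

$$
\Gamma_\sigma(vT^{-\gamma})=\sum_{t=1}^TX_t\operatorname{artanh}y_t+\tfrac12\sum_{t=1}^T\log(1-y_t^2).
$$

We have

$$
\sum_{t=1}^Ty_t^2=T^{1-2\gamma}\big(v^2+\tfrac12\sigma v\big)+\sum_{t=1}^Ta_t^2 ,
$$

and $T^{2\gamma-1}\sum_ta_t^2$ converges because $\gamma<1/2$. Also $\sum_ty_t^4=o(T^{1-2\gamma})$, and the random sum has variance $O(T^{1-2\gamma})$. Thus, for a constant $c_1$ that depends on neither $v$ nor $\sigma$,

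$$
T^{2\gamma-1}\Gamma_\sigma(vT^{-\gamma})\to c_1-\tfrac12(v+\sigma/4)^2\quad\text{in probability}.
$$

Each $\Gamma_\sigma$ is concave. Apply the last limit at $v=-\sigma/4$ and at $v=-\sigma/4\pm\epsilon$. With probability tending to one, every $\theta$ with $|T^\gamma\theta+\sigma/4|\ge\epsilon$ then satisfies

$$
\Gamma_\sigma(\theta)\le T^{1-2\gamma}(c_1-\epsilon^2/4).
$$

By (17) and (18), $T\ell_T(\theta)$ equals $\max_\sigma\Gamma_\sigma(\theta)$ plus a term free of $\theta$, up to a uniformly bounded error. It follows that $T^\gamma|\hat\theta_T|\to1/4$ in probability.

The likelihood is unchanged when the data and $\theta$ both change sign, and the law of the data is symmetric. This completes (d).

**Step 3: the tolerance.** Example 3(a) gives $\kappa\ge\kappa_0$. The tolerance does not depend on $b$. If it exceeded $\kappa_0$, then Theorem 4 would apply to the model with $b=0$, contradicting (d). Hence $\kappa=\kappa_0$, which completes (a). ∎
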